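\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\renewcommand{\Im}{\mathop{\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pb}{\mathbf{P}}
\newcommand{\qb}{\mathbf{Q}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{How Poisson Observations Imitate a\\
       $0$-type or $\infty$-type Singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ realizations of a Poisson process whose intensity has a known
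shape and is of order $|t-\theta|^p$ near an unknown point~$\theta$, where
$p\in(-1,0)$ (a pole) or $p\in(0,1)$ (a zero).  We ask what the observations
look like when an estimator exceeds $\theta$ by more than $\eps_n$, where
$n^{-1/(p+1)}\ll\eps_n\ll1$.  For the posterior mean, and for the maximum
likelihood estimator if $p>0$, we find the limit of the rescaled configuration
of events given such an error, and the logarithmic asymptotics of its
probability.  A pole splits into two poles whose orders add up to $p$, and the
error exponent is a Chernoff information.  A zero keeps its order, and a false
zero of another kind appears: the density of events vanishes like a power on
one side of it and faster than any power on the other.  The exponent then
exceeds the Chernoff information, and we express it through the conformal map
onto an explicit domain.  The same exponents govern the tails of the limit
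distributions of the estimators.
\end{abstract}

\section{Introduction}

Parameter estimation for inhomogeneous Poisson processes is well understood as
far as typical errors are concerned, both in regular and in singular models
(see Kutoyants~\cite{Kut} and~\cite{Kut2}).  Errors much larger than the
typical ones matter when a high confidence level is required, and they have
been studied mostly under regularity conditions.  For $n$ independent
observations with Fisher information $I(\theta)$, the maximum likelihood
estimator (MLE) then satisfies
$$
\ln\pb_\theta\bigl\{\wh\theta_n-\theta>\eps_n\bigr\}\sim
-\tfrac12\,I(\theta)\,n\,\eps_n^2,\qquad n^{-1/2}\ll\eps_n\ll1
$$
(see Radavi\v cius~\cite{Rad}, and Ermakov~\cite{Erm} for the corresponding
lower bounds).  For discontinuous densities, estimators with explicit bounds
on the deviation probabilities were constructed by Borovkov~\cite{Bor}.

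Here the intensity function is equivalent to $a|t-\theta|^p$ on the left of
$\theta$ and to $b|t-\theta|^p$ on the right.  The singularity is of
$\infty$-type (a pole) if $-1<p<0$, and of $0$-type (a zero) if $0<p<1$.
Dachian~\cite{Dach} proved that the Bayesian estimators (BE) and, for $p>0$,
the MLE satisfy
$$
n^{1/(p+1)}\bigl(\wt\theta_n-\theta\bigr)\Longrightarrow\zeta,\qquad
n^{1/(p+1)}\bigl(\wh\theta_n-\theta\bigr)\Longrightarrow\xi,
$$
where $\zeta$ and $\xi$ are functionals of a Poisson process on the line.  The
corresponding theory for densities is due to Ibragimov and
Khasminskii~\cite[Chapter~6]{IKh}.

If $\eps_n\gg n^{-1/(p+1)}$, many events are expected between $\theta$ and
$\theta+\eps_n$.  An estimator can land beyond $\theta+\eps_n$ only if the
events imitate a singularity at a wrong place.  Our question is how they do
it, and with what probability.

The simplest guess is that it suffices to make $\theta+\eps_n$ as likely
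as~$\theta$.  By Chernoff's theory of testing two simple
hypotheses~\cite{Che}, the events would then follow a weighted geometric mean
of the two intensities.

If $p<0$, we prove that this guess is right.  The pole splits into a pole of
order $(1-\lambda_*)p$ at $\theta$ and a pole of order $\lambda_*p$ at
$\theta+\eps_n$, where $\lambda_*$ maximizes an explicit function.

If $p>0$, we prove that it is wrong for all $a$, $b$ and $p$.  The true zero
keeps its order.  At a small rescaled distance $t$ from $\theta+\eps_n$, the
density of events is of order $t^\gamma$ on the left and is
$\exp\{-(c+o(1))\,t^{-\gamma}\}$ on the right, where
\begin{equation}
\label{gamma}
\gamma=\frac12-\frac1\pi\arctan\frac{\ln(a/b)}{\pi p}.
\end{equation}
In particular, $\gamma=1/2$ for every $p$ when $a=b$.  The reason is that the
false location competes with a whole segment of intermediate values, and not
with $\theta$ itself.  This leads to a nonlinear obstacle problem, which we
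solve by a conformal map built from a logarithmic spiral and two of its
tangents.

The closest earlier work is that of Hayashi~\cite{Hay}.  Extending an argument
of Sievers~\cite{Sie}, he bounded the error exponent of any estimator in a
non-regular family by R\'enyi divergences, and he studied the attainability of
these bounds for densities with power behavior at the ends of their support.
His results on the MLE require a log-concave or monotone density, which
reduces the error to a single constraint.  An interior zero or pole excludes
both properties.  For such singularities we know only of the exponential
bounds with unspecified constants which follow from~\cite{IKh}
and~\cite{Dach}.

Finally, let us indicate the origin of our tools.  The description of error
exponents by entropy minimization is classical (see Kester and
Kallenberg~\cite{KK}), as is the principle that conditioned observations
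follow the minimizer (see Csisz\'ar~\cite{Csi}).  Our change of variables is
in the spirit of the hodograph method for free boundary flows.  Depleted
regions created by rare events are also known for random complex zeros (see
Ghosh and Nishry~\cite{GN}).

\section{Main results}

We use the model of~\cite{Dach}.  Let $p\in(-1,0)\cup(0,1)$ and $a,b>0$, and
put
$$
\sigma(z)=\begin{cases}a|z|^p,&\text{if }z<0,\\ b|z|^p,&\text{if }z>0,
\end{cases}
\qquad\sigma_u(z)=\sigma(z-u),\qquad h_u=\ln\frac{\sigma_u}{\sigma}.
$$
The observations are $n$ independent Poisson processes on $[0,T]$ with
intensity $s(t-\theta)$, where $\theta\in\Theta=(\alpha,\beta)\subseteq(0,T)$.
The known function $s=\sigma+\psi$ is strictly positive on
$[-T,T]\setminus\{0\}$, the remainder $\psi$ is H\"older continuous on
$[-T,T]$ of order $\varkappa>(p+1)/2$, and $\psi(0)=0$ if $p>0$.  We may
assume $\varkappa\leq1$.  The BE $\wt\theta_n$ is the posterior mean for a
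prior density which is positive and continuous on $[\alpha,\beta]$.  The MLE
$\wh\theta_n$ is considered only for $p>0$, the likelihood being unbounded
otherwise.

Let $\eps=\eps_n>0$ satisfy
\begin{equation}
\label{zone}
\eps\to0,\qquad N=n\,\eps^{p+1}\to\infty.
\end{equation}
We pool the events $t_i$ of all the realizations, denote by $Y_n$ the point
process formed by the points $(t_i-\theta)/\eps$, and write
$Y_n(f)=\int f\,dY_n$.  Without conditioning, $Y_n(f)/N\to\int f\sigma$ in
probability for every continuous $f$ with compact support.  Integrals written
without limits and differential are taken over $\RR$ with respect to Lebesgue
measure.

\begin{definition}
An estimator $\bar\theta_n$ has error exponent $K$ and error profile $\rho$
if, for every $\theta\in\Theta$ and every sequence satisfying~\eqref{zone},
$$
\frac1N\ln\pb_\theta\bigl\{\bar\theta_n-\theta>\eps\bigr\}\to-K
$$
and, for every $\delta>0$ and every continuous $f$ with compact support,
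$$
\pb_\theta\biggl\{\Bigl|\frac{Y_n(f)}N-\int f\rho\Bigr|>\delta\biggm|
\bar\theta_n-\theta>\eps\biggr\}\to0.
$$
\end{definition}

Errors to the left are obtained by reversing time, which exchanges $a$
and~$b$.

For $\lambda\in[0,1]$ put $\rho_\lambda=\sigma^{1-\lambda}\sigma_1^\lambda$
and $D(\lambda)=\int[(1-\lambda)\sigma+\lambda\sigma_1-\rho_\lambda]$.  We
will see that
\begin{equation}
\label{D}
\begin{split}
D(\lambda)={}&\frac{\Gamma(1+\lambda p)\,\Gamma(1+(1-\lambda)p)}{\Gamma(2+p)}\\
&\times\biggl[\frac{a\sin(\lambda\pi p)+b\sin((1-\lambda)\pi p)}{\sin\pi p}
-a^\lambda b^{1-\lambda}\biggr].
\end{split}
\end{equation}
The function $D$ is strictly concave and vanishes at $0$ and $1$.  Let
$\lambda_*\in(0,1)$ be its maximizer.  Then $K_0=D(\lambda_*)$ is the Chernoff
information between $\sigma$ and~$\sigma_1$.  It is symmetric in $a$ and $b$.

\begin{theorem}
\label{T1}
Let $p\in(-1,0)$.  The BE has error exponent $K=K_0$ and error profile
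$\rho_*=\sigma^{1-\lambda_*}\sigma_1^{\lambda_*}$.  In particular, if $a=b$,
then $\rho_*(z)=a\,|z(z-1)|^{p/2}$ and
$$
K=a\,\frac{\Gamma(1+p/2)^2}{\Gamma(2+p)}\biggl(\frac1{\cos(\pi p/2)}-1\biggr).
$$
\end{theorem}

To state the result for $p>0$ we put
$$
\tau=\frac{\ln(a/b)}{\pi p},\qquad\chi=\arctan\tau,\qquad
\omega=1+i\,\frac{\cos\pi p-a/b}{\sin\pi p}.
$$
Consider the convex region of the points $x+iy$ such that $y<\pi/2$ and
$$
x>\begin{cases}-\ln\cos y,&\text{if }y\geq-\chi,\\
-\ln\cos\chi-\tau(y+\chi),&\text{if }y\leq-\chi.\end{cases}
$$
Let $\Omega$ be what is left of it after removing the notch
$$
\bigl\{-\pi/2<y<\pi/2-\pi p,\quad e^x\cos y\geq1,\quad
e^x\cos(y+\pi p)\geq a/b\bigr\},
$$
whose vertex is $\ln\omega$.  The domain $\Omega$ is simply connected and has
two ends at infinity: a horizontal channel of width $\pi p$ above the notch,
and a sector of opening $\pi/2-\chi=\pi\gamma$ below it.  Let $W$ be the
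conformal map of the upper half-plane $\HH$ onto $\Omega$ which sends $0$ to
the end of the channel, $1$ to the end of the sector, and $\infty$ to
$\ln\omega$.

We also introduce
$$
\ell_\rho(u)=\int\bigl[\rho\,h_u-\sigma_u+\sigma\bigr],
$$
the mean log-likelihood ratio of $\sigma_u$ to $\sigma$ when the events have
intensity~$\rho$.

\begin{theorem}
\label{T2}
Let $p\in(0,1)$.  Both the BE and the MLE have the error exponent and the
error profile
$$
K=\pi b\lim_{x\to+\infty}x^{p+1}\bigl|e^{W(x)}-\omega\bigr|,\qquad
\rho_*(x)=\frac{(p+1)K}{\pi}\,\Re\frac{i}{x(x-1)W'(x)}.
$$
They have the following properties.
\begin{itemize}
\item[{\bf a)}] The ratio $\rho_*/\sigma$ extends continuously to $\RR$,
vanishes only at $1$, and is greater than $1$ at the origin.
\item[{\bf b)}] As $t\downarrow0$, we have $\rho_*(1-t)\sim c_1t^\gamma$ and
$\ln\rho_*(1+t)\sim-c_2t^{-\gamma}$, where $c_1,c_2>0$ and $\gamma$ is given
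by~\eqref{gamma}.
\item[{\bf c)}] For some $l\in(0,1)$, the function $\ell_{\rho_*}$ is strictly
increasing on $(-\infty,l]$, constant on $[l,1]$ and strictly decreasing on
$[1,+\infty)$.
\item[{\bf d)}] Writing $K=K(a,b)$, we have
$$
K_0<\min\bigl\{K(a,b),K(b,a)\bigr\}<2^{p+1}K_0.
$$
\end{itemize}
\end{theorem}

From now on, $K=K(a,b)$ and $\rho_*$ are those of Theorem~\ref{T1} or of
Theorem~\ref{T2}, according to the sign of $p$.  For the limit distributions
of~\cite{Dach} we obtain the following

\begin{theorem}
\label{T3}
As $x\to+\infty$,
$$
\ln\pb\{\zeta>x\}\sim-K(a,b)\,x^{p+1},\qquad
\ln\pb\{\zeta<-x\}\sim-K(b,a)\,x^{p+1}.
$$
If $p>0$, the same relations hold for $\xi$.
\end{theorem}

The proofs rest on four lemmas.  Call a function $\rho$ \emph{admissible} if
$0<\rho\leq C(\sigma+\sigma_v)$ almost everywhere for some $C$ and $v$, and
$\rho(z)/\sigma(z)=1+O(1/|z|)$ at infinity.  Put
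$$
I(\rho\,|\,\wt\rho\,)=\int\Bigl[\rho\ln\frac\rho{\wt\rho}-\rho+\wt\rho\Bigr],
\qquad I(\rho)=I(\rho\,|\,\sigma).
$$
For admissible $\rho$, the integrands of $I(\rho)$ and $\ell_\rho(u)$ are
locally integrable and are $O(|z|^{p-2})$ at infinity, uniformly for bounded
$u$.  The function $\ell_\rho$ is continuous, and
$\ell_\rho(u)=I(\rho)-I(\rho\,|\,\sigma_u)$.  For $v>0$, the dilation
$\rho^{(v)}(z)=v^p\rho(z/v)$ satisfies
$$
I\bigl(\rho^{(v)}\bigr)=v^{p+1}I(\rho),\qquad
\ell_{\rho^{(v)}}(u)=v^{p+1}\ell_\rho(u/v).
$$

Let $\mu$ be a measure on $[0,1]$ which either has a bounded density or is a
mass $\lambda\in(0,1)$ at the origin.  We put
\begin{gather*}
\rho_\mu=\sigma\exp\int(h_1-h_u)\,\mu(du),\\
\Phi(\mu)=\int\Bigl[\sigma-\rho_\mu+\int(\sigma_1-\sigma_u)\,\mu(du)\Bigr].
\end{gather*}
In the second case $\rho_\mu=\rho_\lambda$ and $\Phi(\mu)=D(\lambda)$.
Comparing the integrands, we get for every admissible $\rho$
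\begin{equation}
\label{dual}
I(\rho)=\Phi(\mu)+I(\rho\,|\,\rho_\mu)
+\int\bigl[\ell_\rho(1)-\ell_\rho(u)\bigr]\,\mu(du).
\end{equation}
So the first lemma shows that $\rho_*$ minimizes $I(\rho)$ among the
admissible $\rho$ for which $\ell_\rho$ is maximal at $1$.

\begin{lemma}
\label{L1}
The function $\rho_*$ is admissible, $I(\rho_*)=K>0$, and $\ell_{\rho_*}$
attains its maximum at $1$.  There exist nonzero measures $\mu_j$ such that
$\Phi(\mu_j)\to K$ and $\rho_{\mu_j}\to\rho_*$ almost everywhere and in
$L^1_{\rm loc}$.  If $p<0$, each $\mu_j$ is the mass $\lambda_*$ at the
origin.  If $p>0$, each $\mu_j$ has a bounded density, and the properties
{\bf a)}--{\bf d)} hold.
\end{lemma}

Let $Z_n(u)$ be the likelihood ratio of $\theta+\eps u$ to $\theta$, extended
by $0$ when $\theta+\eps u\notin\Theta$.  Let
$\bar u_n=(\bar\theta_n-\theta)/\eps$, where $\bar\theta_n$ is the BE or, if
$p>0$, the MLE.  Given $L>0$, we put
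$$
V(u)=\int_{-L}^Lh_u\,dY_n-N\int_{-L}^L(\sigma_u-\sigma)\,dz,
$$
and we denote by $\pb^0$ the law of the Poisson process of intensity $N\sigma$
on $[-L,L]$.

\begin{lemma}
\label{L2}
For every $H>0$ there exists $M>2$ with the following property.  For every
$\delta>0$, every sufficiently large $L$ and all large $n$, outside an event
of $\pb_\theta$-probability at most $e^{-HN}$ we have
\begin{itemize}
\item[{\rm(i)}] $\int_{|u|>M}|u|\,Z_n(u)\,du\leq e^{-N}\int_{-M}^MZ_n(u)\,du$
and, if $p>0$, $|\wh\theta_n-\theta|\leq M\eps$;
\item[{\rm(ii)}] $e^{V(u)-\delta N}\leq Z_n(u)\leq e^{V(u)+\delta N}$ for all
$u\in[-M,M]$;
\item[{\rm(iii)}] $Y_n([-L,L])\leq CN$, where $C$ does not depend on $n$.
\end{itemize}
On any event of the form {\rm(iii)}, the density with respect to $\pb^0$ of
the law of $Y_n$ restricted to $[-L,L]$ is uniformly $e^{o(N)}$.
\end{lemma}

\begin{lemma}
\label{L3}
For every continuous $f$ with compact support,
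$$
\limsup_{n\to\infty}\frac1N\ln\eb_\theta\bigl[e^{Y_n(f)};\ \bar u_n>1\bigr]
\leq\sup_{v\geq1}\Bigl\{\int(e^f-1)\,\rho_*^{(v)}-Kv^{p+1}\Bigr\}.
$$
\end{lemma}

\begin{lemma}
\label{L4}
We have $\liminf_{n\to\infty}N^{-1}\ln\pb_\theta\{\bar u_n>1\}\geq-K$.
\end{lemma}

Let us deduce the theorems.  Lemma~\ref{L3} with $f=0$ and Lemma~\ref{L4} give
the error exponent.  Next, apply Lemma~\ref{L3} to $tf$ and let
$t\downarrow0$.  The integral is then $O(tv^{p+1})$ uniformly in $v\geq1$, so
only the values $v\to1$ matter, and the supremum equals
$-K+t\int f\rho_*+o(t)$.  By Markov's inequality, the conditional probability
of $Y_n(f)/N>\int f\rho_*+\delta$ is at most $e^{-Nt\delta/2}$ for a small
fixed $t$ and large $n$.  The same applies to $-f$, which proves
Theorems~\ref{T1} and~\ref{T2}.

Now let $x_k\to+\infty$ be continuity points of the law of $\zeta$.  By the
convergence in law proved in~\cite{Dach}, we can choose $n_k\uparrow\infty$
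such that $\eps=x_kn_k^{-1/(p+1)}\to0$ and
$\pb_\theta\{\wt\theta_{n_k}-\theta>\eps\}$ differs from $\pb\{\zeta>x_k\}$ by
at most $\exp\{-x_k^2\}$.  Here $N=x_k^{p+1}=o(x_k^2)$, and so
$\ln\pb\{\zeta>x_k\}\sim-Kx_k^{p+1}$.  Monotonicity extends this to all $x$.
The left tail and the variable $\xi$ are treated in the same way, which proves
Theorem~\ref{T3}.

\section{Proofs of the Lemmas}

The letters $C$ and $c$ stand for positive constants which do not depend on
$n$ and may change at each occurrence.

We begin with Lemma~\ref{L1}.  By homogeneity we can take $b=1$.  We use
$\tau$ and $\omega$ for both signs of $p$.  Then $a=e^{\tau\pi p}$, and
$\sigma=\Re(\omega z^p)$ on $\RR$, where $0\leq\arg z\leq\pi$.  The
construction rests on two observations.

For the first one, let $F$ be holomorphic in $\HH$ and continuous up to $\RR$,
except possibly for integrable power singularities at $0$ and $1$.  Suppose
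that $F(z)=\omega z^p+o(1)$ at infinity and that $\rho=\Re F$ is admissible.
Then
\begin{equation}
\label{ell}
\ell_\rho(u)=\pi p\int_0^u(\tau\Re F+\Im F)\,dx.
\end{equation}
Indeed, $k(z)=\ln(1-u/z)$ is holomorphic in $\HH$.  On $\RR$, its imaginary
part equals $\pi\,{\rm sign}(u)$ between $0$ and $u$ and vanishes elsewhere.
Hence $h_u=p\,(\Re k+\tau\Im k)$ and
$$
\rho\,h_u=p\Re(Fk)+p\,(\tau\Re F+\Im F)\Im k.
$$
At infinity $Fk=-\omega uz^{p-1}+o(1/|z|)$.  Replacing $[-L,L]$ by a
half-circle, we get
$$
p\Re\int_{-L}^LFk\,dx=u(a-1)L^p+o(1)=\int_{-L}^L(\sigma_u-\sigma)\,dx+o(1),
$$
and~\eqref{ell} follows.

For the second one, consider the logarithmic spiral
$\phi\mapsto(1-i\tau)e^{(\tau-i)\phi}$, which is a circle if $a=b$.  Its
tangent lines are
$$
\TT_\phi=\bigl\{e^{(\tau-i)\phi}(1-i\tau+it):t\in\RR\bigr\}.
$$
We call $t$ the \emph{coordinate} on $\TT_\phi$; it vanishes at the point of
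contact.  Suppose that $F=GR$ and that, at a real point $x$, the number $G(x)$
has argument $\phi$ and $R(x)$ is the point of $\TT_\phi$ with coordinate $t$.
Then $F(x)=|G(x)|\,e^{\tau\phi}(1-i\tau+it)$, and so
\begin{equation}
\label{tangent}
\rho(x)=|G(x)|\,e^{\tau\phi},\qquad\ell_\rho'(x)=\pi p\,\rho(x)\,t.
\end{equation}
For $0<|\delta|<\pi$, the point $\TT_\phi\cap\TT_{\phi+\delta}$ has on
$\TT_\phi$ the coordinate
\begin{equation}
\label{cross}
t_\delta=\frac{\cos\delta+\tau\sin\delta-e^{\tau\delta}}{\sin\delta},
\qquad\text{and}\qquad\delta\,t_\delta<0.
\end{equation}
The inequality holds because $e^{-\tau\delta}(\cos\delta+\tau\sin\delta)$
equals $1$ at $\delta=0$ and has derivative
$-(1+\tau^2)e^{-\tau\delta}\sin\delta$.  Note that
$\omega=\TT_0\cap\TT_{\pi p}$.

We also have $D'(\lambda)=-\ell_{\rho_\lambda}(1)$.  Together
with~\eqref{dual}, this gives for both signs of $p$
\begin{equation}
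\label{chernoff}
\ell_{\rho_{\lambda_*}}(1)=\ell_{\rho_{\lambda_*}}(0)=0,\qquad
I(\rho_{\lambda_*})=K_0.
\end{equation}

\medskip
Suppose first that $p<0$.  For $\lambda\in(0,1)$ and a real constant $A$, put
$$
G(z)=z^{(1-\lambda)p}(z-1)^{\lambda p},\qquad
R(z)=\omega+iA\int_\infty^z\frac{dw}{w(w-1)G(w)},\qquad F=GR.
$$
The function $R$ is continuous on the closed half-plane, including $0$, $1$
and~$\infty$.  On $(-\infty,0)$, $(0,1)$ and $(1,+\infty)$, the argument
$\phi$ of $G$ equals $\pi p$, $\lambda\pi p$ and $0$ respectively, and $R$
moves monotonically in a direction parallel to $\TT_\phi$.  Since
$R(1)=\omega-iA\,{\rm B}(-\lambda p,1+p)$, where ${\rm B}$ is the beta
function, the choice
$$
A=\frac{t_{\pi p}-t_{\lambda\pi p}}{{\rm B}(-\lambda p,1+p)}
$$
gives $R(1)=\TT_0\cap\TT_{\lambda\pi p}$.  Then $R$ maps each of the three
intervals into the corresponding line $\TT_\phi$, and $\Re F=\rho_\lambda$.
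At infinity,
$$
F(z)=\omega z^p-\frac{iA}{(p+1)z}+o(1/|z|).
$$

By~\eqref{cross}, the coordinate of $R$ is negative at both ends of
$(-\infty,0)$ and positive at both ends of $(1,+\infty)$, while on $(0,1)$ it
goes from a positive to a negative value.  As $p<0$, we see
from~\eqref{tangent} that $\ell_{\rho_\lambda}$ increases on $(-\infty,0)$,
decreases and then increases on $(0,1)$, and decreases on $(1,+\infty)$.  In
view of~\eqref{chernoff}, this proves the lemma for $p<0$.

Integrating the expansion of $F$ over a half-circle, we also get
$$
D(\lambda)=\lim_{L\to\infty}\int_{-L}^L(\sigma-\rho_\lambda)\,dx
=\frac{\pi A}{p+1},
$$
which is~\eqref{D} by Euler's reflection formula.  Both sides of~\eqref{D} are
analytic in $p\in(-1,1)$, so it holds for $p>0$ as well.

\medskip
Suppose now that $p>0$, and put $R=e^W$.  The exponential function maps the
boundary of the convex region onto the half-line $\{t\geq0\}$ of $\TT_0$,
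followed by the part $\phi\geq0$ of the spiral.  It maps the notch onto a
sector with vertex $\omega$ and sides on $\TT_0$ and $\TT_{\pi p}$.  Since
$t_{\pi p}<0$, the notch lies inside the convex region.  Define $l\in(0,1)$ by
$W(l)=\ln(1-i\tau)$.  As $x$ increases, $R(x)$ lies on $\TT_\phi$ with
coordinate $t$, where $\phi$ and $t$ behave as follows:
$$
\begin{array}{c|c|c}
x&\phi&t\\ \hline
(-\infty,0)&\pi p&\text{increases from $t_{-\pi p}>0$ to $+\infty$}\\
(0,l)&0&\text{decreases from $+\infty$ to $0$}\\
(l,1)&\text{increases from $0$ to $+\infty$}&0\\
(1,+\infty)&0&\text{increases from $-\infty$ to $t_{\pi p}<0$}
\end{array}
$$

By the reflection principle, $W$ is analytic with $W'\ne0$ on these four
intervals.  Near $z=\infty$ and $z=0$, the image of $R$ is bounded by straight
lines through $\omega$, with angles $\pi(p+1)$ and $\pi p$.  Straightening the
angle by a power and reflecting, we obtain
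\begin{equation}
\label{ends}
\begin{aligned}
R(z)-\omega&=-iBz^{-p-1}\bigl(1+O(1/z)\bigr),&&z\to\infty,\\
R(z)-\omega&=iB_0z^{-p}\bigl(1+O(z)\bigr),&&z\to0,
\end{aligned}
\end{equation}
where $B,B_0>0$ and the remainders are convergent power series.  In particular
$K=\pi B$.

At $l$ and $1$ we use Theorem~3.9 of~\cite{Pom}, which is a local statement.
It says that if a conformal map $w$ takes the two sides of a boundary point
$x_0$ onto Dini-smooth (for instance, $C^2$) arcs meeting at a finite point
with interior angle $\pi\nu\in(0,2\pi]$, then
$(w(z)-w(x_0))/(z-x_0)^\nu$ and $w'(z)/(z-x_0)^{\nu-1}$ are continuous and
nonzero near $x_0$, up to the boundary.  With $\nu=1$, it shows that $W'$ is
continuous and nonzero at $l$.  At $1$ we apply it with $\nu=\gamma$ to
$1/(W-w_1)$, where $w_1\notin\overline\Omega$.  The two arcs are the images of
a ray and of the curve $y=-\arccos e^{-x}$, and both are smooth up to their
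common end.  Thus
\begin{equation}
\label{one}
W(z)\sim c_2(z-1)^{-\gamma},\qquad
W'(z)\sim-\gamma c_2(z-1)^{-\gamma-1},\qquad z\to1.
\end{equation}
Here $c_2>0$, because $\Re W(x)\to+\infty$ and $\Im W(x)$ stays bounded as
$x\downarrow1$.

Now put $A=(p+1)B$ and
$$
G(z)=\frac{iA}{z(z-1)R'(z)},\qquad F(z)=G(z)R(z)=\frac{iA}{z(z-1)W'(z)},
$$
so that $\rho_*=\Re F$.  In each row of the table, $R'(x)$ is a positive
multiple of $ie^{-i\phi}/(x(x-1))$.  Hence $G(x)$ has argument $\phi$, as
required for~\eqref{tangent}.

By~\eqref{ends}, the function $G(z)/z^p$ has a positive limit at $0$ and is
$1+O(1/z)$ at infinity.  It does not vanish in $\HH$.  Let $U$ be its
logarithm, with $U(\infty)=0$.  Then $U$ is continuous on
$\overline\HH\setminus\{1\}$ and real on $\RR\setminus[l,1]$, and $\Im U=\phi$
on $[l,1)$.  On the real line and at infinity we have respectively
\begin{equation}
\label{gF}
\begin{aligned}
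&g:=\ln(\rho_*/\sigma)=\Re U+\tau\Im U,\\
&F(z)=\omega z^pe^{U(z)}-iB/z+O(|z|^{-2}).
\end{aligned}
\end{equation}
By~\eqref{one}, the ratio $F(z)/(z-1)^\gamma$ has a nonzero limit at $1$, and
$U(z)\sim-c_2(z-1)^{-\gamma}$.  Since $\rho_*=|F|\cos\chi$ on $(l,1)$ and
$g=U$ on $(1,+\infty)$, we get~{\bf b)}.  We also see that $\rho_*/\sigma$ is
continuous, bounded, and vanishes only at $1$, and that $\rho_*$ is
admissible.  Property~{\bf c)} now follows from~\eqref{tangent} and the last
column of the table.

Let us compute $I(\rho_*)$.  At the real points where $\Im U\ne0$ we have
$\Im F=-\tau\rho_*$.  Therefore $\Re(FU)=\rho_*g$ on $\RR\setminus\{1\}$, and
the integrand of $I(\rho_*)$ is the real part of $FU-F+\omega z^p$.  This
function is bounded near $0$ and $1$, and by~\eqref{gF} it equals
$iB/z+O(|z|^{p-2})$ at infinity.  Passing to a half-circle, we find
$I(\rho_*)=\pi B=K$.

Next we construct the measures.  Put $\mu(du)=\phi'(u)\,du/(\pi p)$ on
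$[l,1)$.  This measure is infinite.  Its density is positive and continuous,
and it is $O((1-u)^{-1-\gamma})$ by~\eqref{one}.  The function $U$ extends by
reflection to the complement of $[l,1]$.  As $\gamma<1$, Cauchy's formula and
Fubini's theorem give
$$
U(z)=\frac1\pi\int_l^1\frac{\phi(x)}{x-z}\,dx
=p\int_l^1\ln\frac{z-1}{z-u}\,\mu(du).
$$
Taking boundary values in~\eqref{gF}, we obtain
$$
g(x)=\int_l^1\ln\frac{\sigma(x-1)}{\sigma(x-u)}\,\mu(du),\qquad x\ne1.
$$
In particular $g(0)>0$, which completes~{\bf a)}.

For $r\in(l,1)$, let $\mu_r$ be the restriction of $\mu$ to $[l,r]$, and let
$g_r$ be the same integral taken over $[l,r]$.  Then
$\rho_{\mu_r}=\sigma e^{g_r}$, and $g_r(x)\to g(x)$ for $x\ne1$ as
$r\uparrow1$.  Moreover, $g_r\leq\sup g$.  Indeed, for $x\leq r$ the omitted
part of the integral is positive; on $[r,1)$ the function $g_r$ decreases; and
for $x>1$ it is negative.  On $[-2,2]$, all the $|g_r|$ are bounded by
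$\int|h_1-h_u|\,\mu(du)$.  This bound is integrable, since $\gamma<1$ and
$$
\int_{-2}^2|h_1-h_u|\,dx\leq C(1-u)\bigl(1+|\ln(1-u)|\bigr).
$$
For $|x|>2$ we have $|g_r(x)-g(x)|\leq C/|x|$.  So, by dominated convergence,
$\rho_{\mu_r}\to\rho_*$ in $L^1_{\rm loc}$ and
$$
I(\rho_*\,|\,\rho_{\mu_r})
=\int\bigl[(g-g_r)\rho_*-\rho_*+\sigma e^{g_r}\bigr]\to0.
$$
By~{\bf c)}, the last term of~\eqref{dual} vanishes for $\rho=\rho_*$ and
$\mu=\mu_r$.  Hence $\Phi(\mu_r)\to K$, and any sequence $r\uparrow1$
provides the required measures.

It remains to check~{\bf d)}.  Since $\ell_{\rho_*}(1)>\ell_{\rho_*}(0)$,
identity~\eqref{dual} with the mass $\lambda_*$ at the origin gives $K>K_0$,
for both orders of $a$ and $b$.  Further, let $\rho=\rho_{\lambda_*}$.  We
have
$I(\rho\,|\,\sigma_u)\geq\int(\sqrt\rho-\sqrt{\sigma_u}\,)^2\to\infty$ as
$|u|\to\infty$, so $\ell_\rho$ attains its maximum at some point $v$.  The
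reflection $z\mapsto1-z$ exchanges $a$ and $b$ and replaces $v$ by $1-v$.
Hence we can suppose $v\geq1/2$.  Apply~\eqref{dual} to $\rho^{(1/v)}$ and
$\mu_r$, and let $r\uparrow1$.  Using~\eqref{chernoff} and Fatou's lemma, we
get
$$
2^{p+1}K_0\geq I\bigl(\rho^{(1/v)}\bigr)\geq
K+I\bigl(\rho^{(1/v)}\,\big|\,\rho_*\bigr)>K,
$$
because $\rho^{(1/v)}\ne\rho_*$ by~{\bf b)}.  Lemma~\ref{L1} is proved.

\bigskip
We turn to Lemma~\ref{L2}.  In our normalization, Lemmas~6 and~7
of~\cite{Dach} state that
\begin{equation}
\label{hell}
\begin{gathered}
\eb_\theta\bigl|Z_n^{1/2}(u)-Z_n^{1/2}(v)\bigr|^2\leq CN|u-v|^{p+1},\\
\eb_\theta Z_n^{1/2}(u)\leq\exp\bigl\{-cN|u|^{p+1}\bigr\}
\end{gathered}
\end{equation}
for large $n$ and $\theta+\eps u,\,\theta+\eps v\in\Theta$.  If $p>0$,
Theorem~1.5.1 of~\cite{IKh} deduces from these inequalities that
$\pb_\theta\{|\wh\theta_n-\theta|>M\eps\}\leq C\exp\{-cNM^{p+1}\}$, with $C$
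and $c$ independent of $M$.  This gives the second assertion of~(i).

For the first one we follow Section~1.5 of~\cite{IKh}.  By~\eqref{hell} and
the Cauchy--Schwarz inequality,
$\eb_\theta|Z_n(u)-Z_n(v)|\leq C(N|u-v|^{p+1})^{1/2}$.  Cut the part of the
parameter set where $j\leq|u|<j+1$ into at most $C/\Delta$ intervals of length
at most $\Delta$, and compare the integral with a Riemann sum:
$$
\eb_\theta\biggl(\int_{j\leq|u|<j+1}Z_n(u)\,du\biggr)^{1/2}\leq
C\Delta^{-1/2}e^{-cNj^{p+1}}+C\bigl(N\Delta^{p+1}\bigr)^{1/4}.
$$
Taking $\Delta=e^{-cNj^{p+1}}$ and summing over $j$, we get for integer $M$
$$
\eb_\theta\biggl(\int_{|u|>M}|u|\,Z_n(u)\,du\biggr)^{1/2}\leq Ce^{-cNM^{p+1}}.
$$
On the other hand, $Z_n(0)=1$ implies
$$
\pb_\theta\biggl\{\int_0^\Delta Z_n(u)\,du<\frac\Delta2\biggr\}\leq
C\bigl(N\Delta^{p+1}\bigr)^{1/2}.
$$
We take here $\Delta=e^{-4HN/(p+1)}$, and then choose $M$ large.  By Markov's
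inequality, (i) fails with probability $o(e^{-HN})$.

The process $Y_n$ has intensity $Ns_n$ on $[-\theta/\eps,(T-\theta)/\eps]$,
where $s_n(z)=\eps^{-p}s(\eps z)$.  The ratio $s_n/\sigma$ is bounded away
from $0$ and $\infty$, and tends to $1$ uniformly on bounded sets.  Hence, for
large $C$, (iii) fails with probability $o(e^{-HN})$.  The last assertion of
the lemma also follows, the density being
$$
\exp\biggl\{\int_{-L}^L\ln\frac{s_n}\sigma\,dY_n
-N\int_{-L}^L(s_n-\sigma)\,dz\biggr\}.
$$
For the same reason, under~(iii) the factor of $Z_n(u)$ which comes from
$[-L,L]$ is $e^{V(u)+o(N)}$, uniformly in $|u|\leq M$.

Let $L\geq2M$, and let $E$ be the part of the rescaled observation interval
outside $[-L,L]$.  Put $k_u(z)=\ln(s_n(z-u)/s_n(z))$.  For $z\in E$ and
$u,v\in[-M,M]$ we have
$$
|k_u(z)-k_v(z)|\leq|u-v|^\varkappa e_n(z),\qquad
e_n(z)=C\bigl(|z|^{-1}+\eps^{\varkappa-p}|z|^{-p}\bigr),
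$$
and
$$
\sup_Ee_n\leq C\bigl(L^{-1}+\eps^{\varkappa-p}+\eps^\varkappa\bigr),\qquad
\int_Ee_n^2s_n\,dz\leq C\bigl(L^{p-1}+\eps^{2\varkappa-p-1}\bigr),
$$
with $C$ independent of $L$.  Given $\eta\in(0,1)$, these two quantities are
at most $\eta$ and $\eta^2$ for large $L$ and $n$.  The contribution of $E$ to
$\ln Z_n(u)$ is therefore $X(u)+O(\eta^2N)$, where
$X(u)=\int_Ek_u\,(dY_n-Ns_n\,dz)$.  Since $e^x-1-x\leq x^2$ for $|x|\leq1$,
$$
\eb_\theta\exp\biggl\{\pm\frac{X(u)-X(v)}{\eta\,|u-v|^\varkappa}\biggr\}
\leq e^N.
$$
For each $j\geq0$, divide $[-M,M]$ into $2^{j+1}$ equal intervals.  Outside an
event of probability at most
$\sum_j2^{j+2}e^{-(H+j+1)N}=o(e^{-HN})$, the increment of $X$ over every
interval of every level $j$ is at most $\eta(M2^{-j})^\varkappa(H+j+2)N$ in
absolute value.  As $X$ is continuous and $X(0)=0$, summation over $j$ gives
$\sup|X|\leq C\eta N$, where $C$ does not depend on $\eta$ or $L$.  A small
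$\eta$ yields~(ii).  Lemma~\ref{L2} is proved.

\bigskip
In the two remaining proofs we put, for an interval $J$,
$$
S(J)=\int_Je^{V(u)}\,du\quad\text{if }p<0,\qquad
S(J)=\sup_{u\in J}e^{V(u)}\quad\text{if }p>0.
$$
For $p>0$ we will use the bound
\begin{equation}
\label{env}
\ln S(J)\leq\int_{-L}^L\sup_{w\in J}h_w\,dY_n
-N\inf_{w\in J}\int_{-L}^L(\sigma_w-\sigma)\,dz.
\end{equation}

To prove Lemma~\ref{L3}, fix $H$ and the corresponding $M$.  Then fix one of
the measures $\mu=\mu_j$ of Lemma~\ref{L1}, with total mass $m$, and a number
$\delta>0$.  Put
$$
\Psi(v)=\int(e^f-1)\,\rho_\mu^{(v)}-v^{p+1}\Phi(\mu).
$$
If $[-L,L]$ contains the support of $f$, the exponential formula for Poisson
integrals gives
\begin{equation}
\label{mgf}
\begin{split}
\frac1N\ln\eb^0\exp\Bigl\{Y_n(f)&+mV(v)-\int V(vu)\,\mu(du)\Bigr\}\\
&=\int_{-L}^L\Bigl[e^f\rho_\mu^{(v)}-\sigma
-\int(\sigma_v-\sigma_{vu})\,\mu(du)\Bigr]dz.
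\end{split}
\end{equation}
As $L\to\infty$, this tends to $\Psi(v)$ uniformly in $v\in[1,M]$.  Fix $L$ so
large that the difference is less than $\delta$ and Lemma~\ref{L2} applies.

We claim that each $v\in[1,M]$ belongs to an interval $J$, relatively open in
$(1/2,M]$, such that
\begin{equation}
\label{local}
\eb^0\biggl[e^{Y_n(f)}\,S(J)^m\Bigl(\int_{-M}^Me^{V(u)}\,du\Bigr)^{-m}\biggr]
\leq Ce^{N(\Psi(v)+2\delta)}.
\end{equation}

If $p>0$, the measure $\mu$ has a bounded density.  By Jensen's inequality,
the last factor under the expectation is at most
$C\exp\{-\int V(vu)\,\mu(du)\}$.  We bound $S(J)$ by~\eqref{env} and compute
the expectation as in~\eqref{mgf}.  The function $\rho_\mu^{(v)}$ is then
replaced by
$$
\sigma\,\sup_{w\in J}\sigma_w^m\,
\exp\Bigl\{-\int\ln\sigma_{vu}\,\mu(du)\Bigr\},
$$
which is bounded on $[-L,L]$ and converges to $\rho_\mu^{(v)}$ as $J$ shrinks
to $v$.  The remaining terms converge too, and~\eqref{local} follows.

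If $p<0$, then $m=\lambda_*<1$.  By Jensen's inequality, the last factor is at
most $\eta^{-m}\exp\{-\frac m\eta\int_0^\eta V(u)\,du\}$ for any
$\eta\in(0,1)$.  The inequality $x^m\leq1+x$ gives
$$
S(J)^m\leq e^{mV(v)}+\int_Je^{(m-1)V(v)+V(w)}\,dw.
$$
For each $w\in J$, including $w=v$, we again compute the expectation as
in~\eqref{mgf}.  Now $\rho_\mu^{(v)}$ is replaced by
$$
\sigma\,\sigma_w\,\sigma_v^{m-1}
\exp\Bigl\{-\frac m\eta\int_0^\eta\ln\sigma_u\,du\Bigr\}.
$$
As $p<0$ and $w>1/2$, these functions are at most $C(\sigma+\sigma_w)$ on
$[-L,L]$, and so they are uniformly integrable.  They converge almost
everywhere to $\sigma^{1-m}\sigma_v^m=\rho_\mu^{(v)}$ as $w\to v$ and
$\eta\to0$.  Choosing $\eta$ and $J$ small, we obtain~\eqref{local} in this
case as well.

Cover $[1,M]$ by finitely many of these intervals.  They also cover
$[1-\Delta,M]$ for some $\Delta\in(0,1/2)$.  Suppose that (i)--(iii) hold and
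$\bar u_n>1$.  For the BE, (i) shows that the posterior probability of
$u\in[1-\Delta,M]$ is at least $\Delta/(2M)$ for large $n$, since otherwise
the posterior mean would be less than $1$.  For the MLE, one of the intervals
contains the maximizer of $Z_n$.  In both cases (ii) implies that, for large
$n$, some interval $J$ of the cover satisfies
$$
S(J)\geq e^{-3\delta N}\int_{-M}^Me^{V(u)}\,du.
$$
On this event we pass from $\pb_\theta$ to $\pb^0$ by Lemma~\ref{L2} and
apply~\eqref{local}.  By the Cauchy--Schwarz inequality, the exceptional event
of Lemma~\ref{L2} contributes at most $e^{(C_f-H/2)N}$, where $C_f$ does not
depend on $H$.  So the upper limit in Lemma~\ref{L3} is at most
$$
\max\Bigl\{C_f-H/2,\ \sup_{1\leq v\leq M}\Psi(v)+(3m+2)\delta\Bigr\}.
$$
We let $\delta\to0$, then $j\to\infty$ using Lemma~\ref{L1}, and finally
$H\to\infty$.  Lemma~\ref{L3} is proved.

\bigskip
We finish with Lemma~\ref{L4}.  Fix $v\in(1,2)$ and $t\in(0,1)$, and put
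$$
v'=\frac{1+v}2,\qquad\rho=(1-t)\rho_*^{(v)}+t\sigma_v.
$$
Then $\rho\leq C(\sigma+\sigma_v)$ is admissible, and
$\ell_\rho=(1-t)\ell_{\rho_*^{(v)}}+t\ell_{\sigma_v}$.  The first term is
maximal at $v$ by Lemma~\ref{L1}, and
$$
\ell_{\sigma_v}(v)-\ell_{\sigma_v}(u)=I(\sigma_v\,|\,\sigma_u)
\geq c|u-v|^{p+1}.
$$
So there is $\delta>0$ such that $\ell_\rho(u)\leq\ell_\rho(v)-7\delta$ for
all $u\leq v'$.

Take $H>I(\rho)$ and the corresponding $M$.  Choose $L$ so large that
Lemma~\ref{L2} applies and that restricting the integral $\ell_\rho(u)$ to
$[-L,L]$ changes it by less than $\delta$ for $|u|\leq M$.  Let $\qb$ be the
law of the Poisson process of intensity $N\rho$ on $[-L,L]$.  By the law of
large numbers, $Y_n(k)/N\to\int_{-L}^Lk\rho\,dz$ in $\qb$-probability whenever
$k\rho$ is integrable.  We claim that, with $\qb$-probability tending to $1$,
\begin{equation}
\label{good}
\int_{v'}^Me^{V(u)}\,du\geq e^{N(\ell_\rho(v)-2\delta)},\qquad
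S\bigl([-M,v']\bigr)\leq Ce^{N(\ell_\rho(v)-5\delta)}.
\end{equation}

The first inequality follows from Jensen's inequality on a small interval
around $v$ and the law of large numbers.  For the second one, by compactness,
it suffices to find for each $u\in[-M,v']$ a neighborhood $J$ such that
$\ln S(J)\leq N(\ell_\rho(u)+2\delta)$ with probability tending to $1$.  If
$p>0$, this follows from~\eqref{env}, the law of large numbers and monotone
convergence.  If $p<0$, we write $S(J)=e^{V(u)}\int_Je^{V(w)-V(u)}\,dw$ and
note that
$$
\eb_\qb\,e^{V(w)-V(u)}=\exp\biggl\{N\int_{-L}^L(\sigma_w-\sigma_u)
\Bigl(\frac\rho{\sigma_u}-1\Bigr)dz\biggr\}.
$$
The last integral tends to $0$ as $w\to u$, because $\rho/\sigma_u$ is
integrable on $[-L,L]$ and bounded near $u$.  Markov's inequality and the law
of large numbers for $V(u)$ give the required neighborhood.  So~\eqref{good}
is established.

Let $\mathcal A_n$ be the event on which~\eqref{good} holds and
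$Y_n([-L,L])\leq2N\int_{-L}^L\rho\,dz$.  Then $\qb(\mathcal A_n)\to1$.  In
$\qb$-probability,
$$
\frac1N\ln\frac{d\qb}{d\pb^0}\to
\int_{-L}^L\Bigl[\rho\ln\frac\rho\sigma-\rho+\sigma\Bigr]dz\leq I(\rho).
$$
Hence $\pb^0(\mathcal A_n)\geq e^{-N(I(\rho)+o(1))}$, and by Lemma~\ref{L2}
the same bound holds for $\pb_\theta(\mathcal A_n)$.  Since $H>I(\rho)$, it
still holds after we remove the exceptional event of that lemma.

On what remains, (i), (ii) and~\eqref{good} show that the posterior
probability of $u\in[-M,v']$ is at most $Ce^{-\delta N}$, so that the
posterior mean of $u$ is at least $v'-o(1)$.  If $p>0$, they also show that
the maximizer of $Z_n$ lies in $(v',M]$.  Thus $\bar u_n>1$ for large $n$, and
by the convexity of $I$
$$
\liminf_{n\to\infty}\frac1N\ln\pb_\theta\{\bar u_n>1\}\geq-I(\rho)\geq
-(1-t)\,v^{p+1}K-t\,I(\sigma_v).
$$
We let $t\downarrow0$ and $v\downarrow1$.  Lemma~\ref{L4} is proved.

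\section{Concluding remarks}

\noindent\textbf{1.}\quad
The two cases have a common geometry.  In both of them
$K=\pi b\lim x^{p+1}|R(x)-\omega|$, where $R$ takes its boundary values on the
tangents of the same spiral.  For a pole, $R$ maps the half-plane onto a
triangle formed by three tangents.  For a zero, its boundary values wind along
the spiral infinitely many times.  This winding produces the flat part of
$\ell_{\rho_*}$ and the almost empty region behind the false zero.

\bigskip\noindent\textbf{2.}\quad
The two-point bound of~\cite{Sie} and~\cite{Hay} compares the values
$\theta-\eps$ and $\theta+\eps$.  Its constant is here the Chernoff
information between $\sigma_{-1}$ and $\sigma_1$, that is $2^{p+1}K_0$.  The
exponent of the two-sided error $|\wt\theta_n-\theta|>\eps$ is
$\min\{K(a,b),K(b,a)\}$.  It is smaller than that constant by exactly the
factor $2^{p+1}$ for a pole, and by a factor strictly between $1$ and
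$2^{p+1}$ for a zero.  So the BE, which are asymptotically efficient for the
quadratic loss by~\cite{Dach}, never attain it.  Note also that for a pole the
two tails of $\zeta$ have the same exponent, however asymmetric the
singularity is.

\bigskip\noindent\textbf{3.}\quad
Our asymptotics of probabilities are logarithmic, and they do not cover a
fixed $\eps$, for which the remainder $\psi$ can no longer be neglected.  For
$p>0$, the constant $K$ is determined by the explicit domain $\Omega$, but we
do not know an expression of it in classical special functions.

\end{document}
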